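# A Short Convergence Proof for Learning Context-Free Grammars from Positive Data and Membership Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** I give a short proof that Kanazawa's algorithm learns context-free grammars with the Γ-closure property. The proof rests on the observation that the algorithm's pruning of contexts never changes the language it conjectures. I also examine a tacit assumption of the original proof, which is harmless for the three classes studied there but cannot be dropped for arbitrary Γ.

**Keywords:** Grammatical inference · Distributional learning · Membership queries · Context-free grammars

## 1 Introduction

This paper is about a learner for context-free languages due to Kanazawa [2]. The learner reads an enumeration of an unknown language $L_*$, may ask an oracle whether strings of its choice belong to $L_*$, and outputs a grammar in polynomial time after each example. Its nonterminals are expressions that combine *quotients* $u\backslash L_*/v=\{\,x\mid uxv\in L_*\,\}$ by operations from a fixed set $\Gamma$. The main theorem of [2], Theorem 8, says that the outputs converge to a correct grammar whenever $L_*$ has a grammar, within the learner's size bounds, whose nonterminals can be interpreted by such expressions. We give a simpler proof of this theorem, for the same algorithm.

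The learner differs from its predecessors [7,3,4,5] in that it *prunes*: among contexts $(u,v)$ that look alike on the current data, it keeps only one.¹ A nonterminal present at one stage may be gone at the next, so one cannot just wait for the target grammar to turn up inside the hypothesis. The proof in [2], the only one we know for this algorithm, starts from a consistency property, called (b′), which is calculated for a learner of regular languages and carried over by analogy. From this it deduces that any limit of the outputs is correct (Theorem 7 there). It then normalizes the contexts of the target grammar and proves convergence in three cases, using a homomorphic image of the target that varies with the stage and two successive monotonicity arguments.

We use instead two facts that mention neither a target grammar nor a run of the learner. Pruning does not change the conjectured language, and on a fixed set of contexts, finitely many strings make all the learner's tests exact. Convergence and correctness then follow together in a few lines. The argument needs no consistency property, no separate theorem about limits, no normalization, no case distinction and no monotonicity argument for the hypotheses. Theorem 7 of [2] becomes a quick by-product.

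Two ingredients are borrowed. Replacing contexts by their representatives is Kanazawa's device; he applies it to the target grammar, and we apply it to the unpruned hypothesis. The plan of letting the nonterminals settle and waiting for wrong productions to be refuted is standard in distributional learning [1,7,8]. Our contribution is to isolate the fact about pruning that lets this plan go through directly.

Section 2 contains the whole proof. Section 3 deals with a point that [2] takes for granted, namely that the expressions for the target grammar can be chosen among those the learner is able to write down.

¹ For $\Gamma=\{\cap\}$, Leiß [6] also has a learner that economizes on nonterminals.

## 2 Context-Free Languages

We recall the definitions of [2]. Fix a finite alphabet $\Sigma$, a nonempty language $L_*\subseteq\Sigma^*$, and positive integers $r,s,k$. A *context* is a pair of strings. For $K\subseteq\Sigma^*$, put

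$$
\mathrm{Sub}(K)=\{\,x\mid uxv\in K\text{ for some }u,v\,\},\qquad
\mathrm{Con}(K)=\{\,(u,v)\mid uxv\in K\text{ for some }x\,\}.
$$

Let $\Gamma$ consist of intersection and any selection from union, complement, concatenation, Kleene star and the constants $\varnothing$, $\varepsilon$ and $a$ ($a\in\Sigma$). An *expression* is built from *atoms* $(u,v)^\triangleleft$ with symbols for these operations. Its denotation $[\![e]\!]$ is obtained by reading $(u,v)^\triangleleft$ as $u\backslash L_*/v$.

The *guarded* expressions are the atoms, the expressions $e_1\cap e_2$ with $e_1$ guarded, and the expressions $e_1\cup e_2$ with both parts guarded. By induction, a guarded expression denotes a subset of $\mathrm{Sub}(L_*)$. For a set $J$ of contexts, $\mathcal E_k(J)$ is the set of guarded expressions with contexts from $J$ and at most $k$ occurrences of operation symbols. It is finite when $J$ is.

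Call a production

$$
A\to w_0\,B_1\,w_1\dots B_n\,w_n\qquad(w_0,\dots,w_n\in\Sigma^*)\tag{1}
$$

*bounded* if $n\le r$ and every $|w_j|\le s$. A *pre-fixed point* of a grammar $G=(N,\Sigma,P,S)$ is a family $(X_B)_{B\in N}$ of languages with $X_A\supseteq w_0X_{B_1}w_1\dots X_{B_n}w_n$ for every production (1) in $P$. Induction on derivations gives, for terminal strings $u,v$,

$$
\{\,x\in\Sigma^*\mid B\Rightarrow_G^*x\,\}\subseteq X_B,\qquad\quad
S\Rightarrow_G^*uBv\ \text{ implies }\ uX_Bv\subseteq X_S.\tag{2}
$$

A *sound* pre-fixed point, or *SPP*, is one with $X_S=L(G)$. The grammar has the *$\Gamma$-closure property* if it has an SPP whose components are obtained from quotients of $L(G)$ by operations in $\Gamma$.

### 2.1 Algorithm

The learner uses a set $E$ of strings to test contexts and productions. Put

$$
\widehat E=\Sigma^{\le s}(E\,\Sigma^{\le s})^{\le r}.
$$

Then $E\subseteq\widehat E$. If $E$ is closed under substrings, so is $\widehat E$, since union and concatenation preserve this property.

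Two contexts are *$E$-equivalent* if their quotients agree on $\widehat E$, that is, have the same intersection with it. The *pruned* set $Q(J,E)$ consists of the least member of each $E$-equivalence class of $J$.²

A production (1) whose nonterminals are expressions is *$E$-valid* if

$$
[\![A]\!]\supseteq w_0\,(E\cap[\![B_1]\!])\,w_1\dots(E\cap[\![B_n]\!])\,w_n.\tag{3}
$$

It is *valid* if it is $\Sigma^*$-valid, in which case it is $E$-valid for every $E$. The productions of a grammar are all valid exactly when the denotations of its nonterminals form a pre-fixed point. Since $[\![(\varepsilon,\varepsilon)^\triangleleft]\!]=L_*$, we get the following from (2).

> $(*)$ If $G$ has start symbol $(\varepsilon,\varepsilon)^\triangleleft$ and only valid productions, and $L_*\subseteq L(G)$, then $L(G)=L_*$ and $G$ has the $\Gamma$-closure property.

For a finite set $J$ of contexts containing $(\varepsilon,\varepsilon)$, let $H(J,E)$ be the grammar with nonterminals $\mathcal E_k(J)$, start symbol $(\varepsilon,\varepsilon)^\triangleleft$, and all bounded $E$-valid productions over these nonterminals. In this notation, Algorithm 3 of [2] reads as follows.

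> **Algorithm 1.**
>
> *Data:* an enumeration $t_1,t_2,\dots$ of $L_*$, with repetitions allowed; a membership oracle for $L_*$.
>
> Let $J_0=\varnothing$, and let $G_0$ be a grammar with no productions. At stage $i=1,2,\dots$:
>
> 1. Put $T_i=\{t_1,\dots,t_i\}$ and $E_i=\mathrm{Sub}(T_i)$.
> 2. If $T_i\subseteq L(G_{i-1})$, put $J_i=J_{i-1}$. Otherwise *refresh*: put $J_i=\mathrm{Con}(T_i)$.
> 3. Output $G_i=H(Q(J_i,E_i),E_i)$.

Stage 1 is a refresh, and $(\varepsilon,\varepsilon)\in J_1\subseteq J_2\subseteq\cdots$. The sets $E_i$ are closed under substrings and increase to $\mathrm{Sub}(L_*)$.

² In [2], contexts are compared by their first components and then by their second, each in length-lexicographic order. We use only that the order is fixed and total and that $(\varepsilon,\varepsilon)$ comes first.

### 2.2 Convergence

Let $J$ be a finite set of contexts containing $(\varepsilon,\varepsilon)$. Write

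$$
G_J=H(Q(J,\Sigma^*),\Sigma^*)
$$

for the grammar the learner would build from $J$ if its tests were exact. All productions of $G_J$ are valid. The two facts we need are these.

> (a) If $E$ is closed under substrings, then $H(Q(J,E),E)$ and $H(J,E)$ generate the same language.
>
> (b) There is a finite $W\subseteq\mathrm{Sub}(L_*)$ such that $H(Q(J,E),E)=G_J$ whenever $W\subseteq E$.

In (a), the first grammar is a subgrammar of the second, which gives one inclusion. For the other, map each $e\in\mathcal E_k(J)$ to the expression $e'\in\mathcal E_k(Q(J,E))$ obtained by replacing every context with the least member of its class. Then $[\![e]\!]$ and $[\![e']\!]$ agree on $\widehat E$. For atoms this is the definition of $E$-equivalence. It is preserved by each operation, because $\widehat E$ is closed under substrings and membership of $x$ in the result depends only on which substrings of $x$ belong to the arguments. For a bounded production, the test (3) involves only strings in $\widehat E$. So $e\mapsto e'$ takes productions of the second grammar to productions of the first. It also fixes the start symbol, and (a) follows.

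For (b), put into $W$ the following strings:

- for any two contexts in $J$ with different quotients, a string lying in just one of these quotients;
- for each invalid bounded production (1) over $\mathcal E_k(J)$, strings $x_j\in[\![B_j]\!]$ ($1\le j\le n$) with $w_0x_1w_1\dots x_nw_n\notin[\![A]\!]$.

There are finitely many of these strings. Each lies in the denotation of a guarded expression, hence in $\mathrm{Sub}(L_*)$. If $W\subseteq E$, then contexts in $J$ are $E$-equivalent exactly when their quotients are equal, and a bounded production over $\mathcal E_k(J)$ is $E$-valid exactly when it is valid. This proves (b).

Now let $G_*$ be a grammar for $L_*$ with bounded productions and an SPP $([\![e_B]\!])_B$, where each $e_B\in\mathcal E_k(\mathrm{Con}(L_*))$. As $[\![e_S]\!]=L_*$, we may take $e_S=(\varepsilon,\varepsilon)^\triangleleft$. Let $C$ be the finite set of contexts occurring in the $e_B$. Writing $e_B$ for each $B$ turns the productions of $G_*$ into valid productions, which belong to $H(J_i,E_i)$ as soon as $C\subseteq J_i$. So by (a),

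$$
C\subseteq J_i\quad\text{implies}\quad L_*\subseteq L(G_i).\tag{4}
$$

From some stage on, $C\subseteq\mathrm{Con}(T_i)$. At most one of these stages is a refresh, since the first such refresh puts $C$ into $J_i$ for good, and (4) then rules out another. Hence there is a $J$ such that $J_i=J$ and $T_i\subseteq L(G_{i-1})$ for all large $i$. By (b), $G_i=G_J$ for all large $i$. Therefore $L_*=\bigcup_iT_i\subseteq L(G_J)$, and $(*)$ applies to $G_J$. We have proved the main theorem.

**Theorem 1** ([2, Theorem 8]). *Let $G_*$ be a context-free grammar for $L_*$ with bounded productions and with the $\Gamma$-closure property, witnessed by expressions in $\mathcal E_k(\mathrm{Con}(L_*))$. On every enumeration of $L_*$, Algorithm 1 converges to a grammar that generates $L_*$ and has the $\Gamma$-closure property.*

The condition on the witnesses is the one under which [2] proves the theorem, although it is not repeated in the statement there. That proof chooses $k$ to accommodate guarded witnesses, and it starts at a stage when all their contexts have been observed. We return to this condition in Section 3.

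Fact (a) also gives the converse theorem. Let $L_*$ be arbitrary, and suppose that $G_i=G$ for all large $i$. The productions of $G$ are $E_i$-valid for all large $i$. They are therefore valid, since the nonterminals denote subsets of $\bigcup_iE_i$. Suppose that some $w=a_1\dots a_n\in L_*$ is not in $L(G)$. Then every sufficiently late stage $i$ is a refresh with $G_i=G$ and $\mathrm{Con}(\{w\})\subseteq J_i$. With $A_j=(a_1\dots a_j,\varepsilon)^\triangleleft$, the productions

$$
A_{j-1}\to a_j\,A_j\quad(1\le j\le n),\qquad A_n\to\varepsilon
$$

are bounded and valid, so $H(J_i,E_i)$ generates $w$. By (a), so does $G$, a contradiction. Thus $(*)$ applies to $G$.

**Theorem 2** ([2, Theorem 7]). *Any grammar to which Algorithm 1 converges has only valid productions, generates $L_*$, and has the $\Gamma$-closure property.*

## 3 Empty Quotients

The definition of the $\Gamma$-closure property allows unguarded expressions. It also allows *empty atoms*, those that denote $\varnothing$, whose contexts lie outside $\mathrm{Con}(L_*)$ and never appear in the data. Let us see when both can be avoided.

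Suppose that $\Gamma$ contains one of complement, $\varnothing$ and $\varepsilon$, or else does not contain star. This covers the three choices studied in [2]: intersection alone, the Boolean operations, and the Boolean and regular operations. Let $G_*$ be a grammar for $L_*$ with an SPP $([\![e_B]\!])_B$. Delete its useless nonterminals. By (2), each remaining $[\![e_B]\!]$ is nonempty and is included in a quotient $u_B\backslash L_*/v_B$. In particular, $(u_B,v_B)\in\mathrm{Con}(L_*)$.

If $\Gamma$ contains $\varnothing$ or complement, replace each empty atom in $e_B$ by $\varnothing$ or by $(\varepsilon,\varepsilon)^\triangleleft\cap\overline{(\varepsilon,\varepsilon)^\triangleleft}$. Otherwise, eliminate empty atoms $z$ by the rules

$$
z\cap e,\ \ e\cap z,\ \ ze,\ \ ez\ \mapsto\ z,\qquad\quad z\cup e,\ \ e\cup z\ \mapsto\ e,\qquad\quad z^*\ \mapsto\ \varepsilon.
$$

Each rule shortens the expression and preserves its denotation, and the process cannot end in $z$ alone because $[\![e_B]\!]\ne\varnothing$. Finally, replace $e_B$ by the equivalent guarded expression $(u_B,v_B)^\triangleleft\cap e_B$. The new expressions lie in $\mathcal E_k(\mathrm{Con}(L_*))$ for all large $k$, so Theorem 1 applies.

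**Corollary 3.** *Let $\Gamma$ be as above, and let $L_*$ have a grammar with bounded productions and the $\Gamma$-closure property. For all sufficiently large $k$, Algorithm 1 converges on every enumeration of $L_*$ to a grammar for $L_*$ with the $\Gamma$-closure property.*

For arbitrary $\Gamma$, the restriction to $\mathrm{Con}(L_*)$ in Theorem 1 cannot be removed.

*Example 4.* Take $\Sigma=\{a,b,c,d\}$, $\Gamma=\{\cap,{}^*\}$, $r=3$, $s=1$, and

$$
L_*=\{\,w\in\{a,b,c\}^*\mid |w|_c\ge|w|_a\text{ or }bb\text{ is a substring of }w\,\}.
$$

Let $G_*$ have the bounded productions

$$
S\to\varepsilon\mid b\mid c\mid SS\mid aSc\mid cSa\mid AbBbA,\qquad
A\to\varepsilon\mid aA\mid bA\mid cA,\qquad B\to\varepsilon.
$$

The sets

$$
\begin{aligned}
X_S&=L_*=[\![(\varepsilon,\varepsilon)^\triangleleft]\!],\\
X_A&=\{a,b,c\}^*=[\![(bb,\varepsilon)^\triangleleft]\!],\\
X_B&=\{\varepsilon\}=[\![(\varepsilon,\varepsilon)^\triangleleft\cap((d,\varepsilon)^\triangleleft)^*]\!]
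\end{aligned}
$$

form a pre-fixed point, so $L(G_*)\subseteq L_*$. Conversely, $S\to AbBbA$ yields the strings of $L_*$ that contain $bb$. A nonempty $w\in\{a,b,c\}^*$ with $|w|_c\ge|w|_a$ has one of the forms $by$, $cy$, $axcy$, $cxay$, with $x$ and $y$ satisfying the same inequality. (If the first two forms fail, cut after the shortest nonempty prefix with equally many $a$'s and $c$'s.) By induction on length, these strings are generated too. So $L(G_*)=L_*$, and $G_*$ has the $\Gamma$-closure property.

Yet Algorithm 1 does not converge, for any $k$ or any enumeration. Suppose it converged to $G$. By Theorem 2, $G$ generates $L_*$ and has only valid productions. The quotient of any context in $\mathrm{Con}(L_*)$ contains $c^m$ for all large $m$, and intersection and star preserve this property. Fix $m\ge1$ such that $c^m\in[\![e]\!]$ for every nonterminal $e$ of $G$.

Consider a derivation tree of $a^{m+1}bba^{m+1}$ in $G$. Since $s=1$, the two $b$'s are not adjacent children of one node. Hence the yield of some nonterminal node, possibly an empty yield, begins or ends between them. That is, $(\varepsilon,\varepsilon)^\triangleleft\Rightarrow_G^*u\,e\,v$ for a nonterminal $e$, where either $u=a^{m+1}b$ and $v$ is a suffix of $ba^{m+1}$, or $v=ba^{m+1}$ and $u$ is a prefix of $a^{m+1}b$. By (2), $uc^mv\in L_*$. But this string has more $a$'s than $c$'s and does not contain $bb$, a contradiction.
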